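# Bisimulation Equivalences on Live and Safe Free-Choice Nets without Auto-Concurrency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study labelled Petri nets that are connected, live, safe and free-choice, and have no auto-concurrency. We show that certain *distances* between their markings are affine functions, and that polynomially many of these determine a marking up to bisimilarity. Two results follow for this class. First, step bisimilarity, history-preserving bisimilarity, hereditary history-preserving bisimilarity, and the equivalences induced by Gutierrez's three mu-calculi for true concurrency all *coincide*. Second, both this common equivalence and strong bisimilarity are decidable in time *polynomial in the size of the nets*, although hereditary history-preserving bisimilarity is undecidable for safe nets in general. The two history-preserving equivalences still coincide when only one of the systems compared belongs to the class. Our first result proves two conjectures of Gutierrez for connected live nets, and we show that both are false without liveness. If auto-concurrency is allowed instead, the two history-preserving equivalences differ, and every equivalence between the hereditary one and strong bisimilarity is PSPACE-hard.

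## 1 Introduction

A concurrent system can be described by the sequences of actions it performs, or by the partial orders in which those actions cause one another. Each description has its own notions of equivalence. Strong bisimilarity (sb [13]) belongs to the first. History-preserving bisimilarity (hpb [22]) also observes causality. Hereditary history-preserving bisimilarity (hhpb [3, 18]) requires, in addition, that a matching of two computations survives the undoing of events in any causally consistent order. On finite safe Petri nets the first two are EXPTIME-complete [17] and the third is undecidable [19].

Gutierrez [12] proposed to approach these equivalences through modal logics that make only *local* observations: which enabled actions are concurrent, and whether an action depends on the preceding one. One of his aims was to find the systems on which such observations determine global causal behaviour. He conjectured that two of his logics characterise hpb on free-choice systems without auto-concurrency, and suggested that a local characterisation might make equivalence checking cheaper. He also left open the decidability of hhpb on a class containing these systems. Earlier, Fröschle [6, 7] had shown that hpb and hhpb differ on free-choice nets, and that they agree on a restricted subclass of the live ones.

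In this paper we carry out that programme for *Λ-nets*, our name for connected, live and safe free-choice nets without auto-concurrency. A Λ-net may have synchronisation, nested loops, unbounded asynchrony, nondeterministic choices between equally labelled actions, and exponentially many reachable markings.

Our first result is a collapse (Theorem 5.3). On Λ-nets, a bisimulation that merely preserves which enabled actions are concurrent already implies hhpb. Step bisimilarity, hpb, hhpb and the three logical equivalences for true concurrency in [12] are therefore the same relation.

Our second result is that this relation, and also sb, are decidable on Λ-nets in polynomial time (Theorem 4.8 and Corollary 5.4). The algorithm does not construct the state space. It applies as well to sound free-choice workflow nets without auto-concurrency. We also show that an arbitrary event structure is hhp bisimilar to a Λ-net as soon as it is hp bisimilar to it (Theorem 5.7). Hence hhpb is decidable between any finite safe net and a specification given as a Λ-net.

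These results rest on one property of live and safe free-choice nets. Choose some clusters of transitions, no two of which are ever enabled together, and consider the least cost of reaching a marking that enables only a chosen cluster. Firing a transition changes this cost by an amount that does not depend on the marking (Theorem 3.4). One can therefore compute bisimilarity by refining a partition of the *transitions*, as Jančar did for nets without synchronisation [15].

Neither liveness nor the absence of auto-concurrency can be dropped. Without liveness both conjectures of [12] fail (Proposition 6.1). With auto-concurrency, hpb and hhpb differ and all the bisimilarities above become PSPACE-hard (Proposition 6.2 and Theorem 6.3).

The paper is organised as follows. Section 2 recalls the nets, equivalences and logics that we need. Section 3 develops the theory of distances, and Section 4 uses it to decide strong bisimilarity. Section 5 proves the collapse, and Section 6 examines the hypotheses. Section 7 discusses related work and Section 8 concludes.

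## 2 Preliminaries

In this section we fix notation and state the one substantial theorem of net theory on which our proofs depend.

### 2.1 Free-Choice Nets

A *net* $N=(P,T,F,M_0,\lambda)$ has finite non-empty sets $P$ of places and $T$ of transitions, a flow relation $F$, an initial marking $M_0$, and a labelling $\lambda:T\to\Sigma$. All labels are observable. We write ${}^\bullet t$ and $t^\bullet$ for the preset and postset of $t$, and $\Delta(t)\in\mathbb Z^P$ for its effect. A *run from* $M$ is a finite sequence $\sigma$ of transitions that can be fired at $M$, and $M\sigma$ is the resulting marking. Throughout, *marking* means reachable marking.

A net is *safe* if no marking has two tokens on a place. It is *live* if every transition can be enabled again from every marking. It is *free-choice* if any two presets of transitions are equal or disjoint; this includes the free-choice nets of [12]. A connected, live and safe net is strongly connected [4, Theorem 2.25].

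In a free-choice net the *cluster* $[t]$ is the set of transitions with the same preset as $t$. A marking enables all transitions of a cluster or none of them. A cluster *occurs* in a run if one of its transitions does, and otherwise the run *avoids* it. The net has *no auto-concurrency* if distinct clusters enabled at the same marking always have disjoint sets of labels.

**Definition 2.1.** A *Λ-net* is a connected, live and safe free-choice net without auto-concurrency. ◁

The following holds because distinct clusters have disjoint presets.

**Fact 2.2.** *In a free-choice net, let $M$ enable $t$ and let $\sigma$ be a run from $M$ that avoids $[t]$. Then $t\sigma$ and $\sigma t$ are runs from $M$. In particular, if a cluster enabled at $M$ occurs in a run from $M$, its first occurrence can be moved to the front.*

Transitions $t$ and $u$ are *independent* if ${}^\bullet t\cup t^\bullet$ and ${}^\bullet u\cup u^\bullet$ are disjoint. By safety, simultaneously enabled transitions of different clusters are independent. This gives a second fact.

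**Fact 2.3.** *In a Λ-net, let $tu$ be a run from $M$. Then $t$ and $u$ are independent iff $[t]\ne[u]$ and $M$ enables $u$.*

**Theorem 2.4 (Blocking theorem [10, 24]).** *Let $k$ be a cluster of a connected, live and safe free-choice net. There is exactly one marking $B_k$ that enables $k$ and no other cluster. It can be reached from every marking by a run that avoids $k$.*

We call $B_k$ the *blocking marking* of $k$. It can be computed in polynomial time, as follows (cf. [10]). In each cluster $n\neq k$ choose a transition that marks an input place of a cluster $n'$ closer to $k$ in the graph of the net. Fire chosen transitions for as long as possible. By safety, $n$ occurs at most once more than $n'$. So the run stops after at most $|T|^2$ steps, necessarily at $B_k$.

### 2.2 Bisimulation Equivalences

*Strong bisimilarity* $\sim_{sb}$ is bisimilarity of the labelled graphs of markings. A *step* is a non-empty set of enabled transitions from distinct clusters. *Step bisimilarity* $\sim_{step}$ is defined in the same way, with steps as moves and their multisets of labels as observations.

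We use the standard definitions of the history-preserving equivalences on labelled prime event structures [11]. A safe net is identified with its unfolding [21]. The finite configurations of the unfolding correspond to the classes of runs from $M_0$ under swaps of adjacent independent transitions. The runs in a class are the linearisations of the configuration.

**Definition 2.5.** A *match* between two event structures is a triple $(C,f,D)$, where $C$ and $D$ are finite configurations and $f:C\to D$ is a label-preserving order isomorphism. A set $\mathcal R$ of matches has the *transfer property* if, for each $(C,f,D)\in\mathcal R$, every extension of $C$ or $D$ by one event can be answered on the other side so that the extended triple is in $\mathcal R$.

A match is *hp bisimilar* if it belongs to such a set. Two structures are related by $\sim_{hpb}$ if the empty match is hp bisimilar. They are related by $\sim_{hhpb}$ if the empty match belongs to a set that has the transfer property and is closed under restricting $f$ to subconfigurations of $C$. ◁

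As usual, Adam proposes extensions and Eve answers them. Hp bisimilar matches are closed under inverse and composition. The markings reached in an hp bisimilar match are step bisimilar, so
$$\sim_{hhpb}\ \subseteq\ \sim_{hpb}\ \subseteq\ \sim_{step}\ \subseteq\ \sim_{sb}.$$

### 2.3 Modal Logics for True Concurrency

We recall the logics of [12], specialised to safe free-choice nets. Let $\mathit{en}(M)$ be the set of transitions enabled at $M$. A *maximal trace* at $M$ consists of one transition from each enabled cluster. A *process* is a triple $(M,U,t)$, where $t$ is the transition fired last and $U$ is either $\mathit{en}(M)$ or a maximal trace at $M$. The initial process is $(M_0,\mathit{en}(M_0),t_\epsilon)$, where $t_\epsilon$ is independent of nothing. The process $(M,U,t)$ satisfies

- $\langle a\rangle_{nc}\phi$ if some $a$-labelled $u\in U$ is independent of $t$ and $(Mu,\mathit{en}(Mu),u)$ satisfies $\phi$;
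- $\langle a\rangle_{c}\phi$ if the same holds for some $u$ that is not independent of $t$;
- $\langle\otimes\rangle\phi$ if $(M,U',t)$ satisfies $\phi$ for some maximal trace $U'\subseteq U$.

Write $\langle a\rangle\phi$ for $\langle a\rangle_c\phi\vee\langle a\rangle_{nc}\phi$. The logic $\mathbb L_\mu$ has boolean operators, fixpoints and all these modalities. Its fragment $\mathcal L^c_\mu$ omits $\langle\otimes\rangle$. Its fragment $\mathcal L^\otimes_\mu$ has only the modalities $\langle a\rangle$ and $\langle\otimes\rangle$.

Two nets are equivalent in one of these logics if their initial processes satisfy the same closed fixpoint-free formulae. There are finitely many processes, so this amounts to bisimilarity of processes for the modalities of the logic [13].

## 3 Distances in Live and Safe Free-Choice Nets

In this section $N$ is a connected, live and safe free-choice net. Labels play no role.

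**Definition 3.1.** A non-empty set $\mathcal K$ of clusters is *exclusive* if no marking enables two of its members. Let $\omega:T\to\mathbb N$ be a weight function, extended additively to runs. The *distance* given by $\mathcal K$ and $\omega$ is
$$d(M)=\min\{\omega(\sigma)\mid \sigma \text{ is a run from } M \text{ and } M\sigma=B_k\text{ for some }k\in\mathcal K\}.$$
It is finite by Theorem 2.4. ◁

We fix an exclusive set $\mathcal K$, a weight function $\omega$, and their distance $d$.

### 3.1 Additivity

We begin with two lemmas on reordering runs.

**Lemma 3.2 (Separation).** *Let $u$ and $v$ be runs from $M$ such that no cluster enabled at $M$ occurs in both. Then $u$ is a run from $Mv$.*

*Proof.* We use induction on the length of $u$. Let $u=tu'$. Then $v$ avoids $[t]$, so $tv$ and $vt$ are runs from $M$ by Fact 2.2. It suffices to verify the hypothesis for the runs $u'$ and $v$ from $Mt$.

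Suppose that a cluster $n$ enabled at $Mt$ occurs in both. Then $M$ does not enable $n$. Hence $n\neq[t]$, and some input place $p$ of $n$ lies in $t^\bullet\setminus{}^\bullet t$. Let $v'$ be a prefix of $v$ such that $Mv'$ enables $n$. This marking also enables $t$, and $Mv't$ has two tokens on $p$. This contradicts safety. ∎

Let $\mathcal G$ be a set of clusters. A run $\alpha$ from $M$ is *$\mathcal G$-exhaustive* if it avoids all clusters of $\mathcal G$ and $M\alpha$ enables only clusters of $\mathcal G$.

**Lemma 3.3 (Exchange).** *Let $\mathcal G\supseteq\mathcal K$. Let $M$ and $X$ be markings such that every run from $M$ that avoids $\mathcal G$ is also a run from $X$. Then*
$$d(X)=\min\{\omega(\alpha)+d(X\alpha)\mid\alpha\text{ is a }\mathcal G\text{-exhaustive run from }M\}.$$

*Proof.* Each term on the right is at least $d(X)$. For the converse, consider the factorisations $\alpha\beta$ of optimal runs from $X$ in which $\alpha$ is also a run from $M$ and avoids $\mathcal G$. Choose one with $\beta$ as short as possible.

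Suppose that $M\alpha$ enables a cluster $n\notin\mathcal G$. By hypothesis, so does $X\alpha$. The marking $X\alpha\beta$ enables only a cluster of $\mathcal K$, so $n$ occurs in $\beta$. Move its first occurrence to the front of $\beta$ and append it to $\alpha$. This shortens $\beta$, a contradiction. So $\alpha$ is $\mathcal G$-exhaustive from $M$, and $d(X)=\omega(\alpha)+\omega(\beta)\ge\omega(\alpha)+d(X\alpha)$. ∎

**Theorem 3.4 (Additivity).** *For every transition $t$ there is an integer $\delta(t)$ such that $d(Mt)=d(M)+\delta(t)$ for all markings $M$ that enable $t$.*

*Proof.* Let $m=[t]$ and define $\delta(t)=d(B_mt)-d(B_m)$. Let $x$ range over the two sequences $\epsilon$ and $t$.

By Fact 2.2, Lemma 3.3 applies with $\mathcal G=\mathcal K\cup\{m\}$ and $X=Mx$. It gives
$$d(Mx)=\min_\alpha\,\bigl(\omega(\alpha)+d(M\alpha x)\bigr),$$
where $\alpha$ ranges over the same runs for both values of $x$. It therefore suffices to prove the theorem for the markings $Y=M\alpha$. These enable $m$ and no cluster outside $\mathcal K\cup\{m\}$.

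If $Y$ enables only $m$, then $Y=B_m$ and there is nothing to prove. Otherwise, since $\mathcal K$ is exclusive, $Y$ enables exactly one further cluster $k\in\mathcal K$. Let $v$ be a run from $Y$ to $B_m$ that avoids $m$.

Let $\gamma$ be any run from $Yx$ that avoids $\mathcal K$. Then $x\gamma$ avoids $k$ and $v$ avoids $m$. By Lemma 3.2, $x\gamma$ is a run from $Yv=B_m$, so $\gamma$ is a run from $B_mx$. If $\gamma$ is $\mathcal K$-exhaustive from $Yx$, then $Yx\gamma$ enables $k$ and no other cluster. In that case
$$Yx\gamma=B_k\qquad\text{and}\qquad B_mx\gamma=B_m+B_k-Y=:Z,$$
and $Z$ depends on neither $x$ nor $\gamma$.

Let $\mu_x$ be the least weight of a $\mathcal K$-exhaustive run from $Yx$. Apply Lemma 3.3 with $\mathcal G=\mathcal K$ and with $Yx$ in place of $M$, first for $X=Yx$ and then for $X=B_mx$. We obtain
$$d(Yx)=\mu_x\qquad\text{and}\qquad d(B_mx)=\mu_x+d(Z).$$
Hence $d(Yt)-d(Y)=\mu_t-\mu_\epsilon=d(B_mt)-d(B_m)$. ∎

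We call $\delta(t)$ the *increment* of $t$. By the definition of $d$, it satisfies $\delta(t)\ge-\omega(t)$.

### 3.2 Computing Distances

**Lemma 3.5.** *There are $y_0\in\mathbb Q$ and $y\in\mathbb Q^P$ such that $d(M)=y_0+y\cdot M$ for all markings $M$.*

*Proof.* It suffices to find $y$ with $y\cdot\Delta(t)=\delta(t)$ for all $t$. Call $x\in\mathbb Q^T$ an *invariant* if $\sum_t x_t\Delta(t)=0$. By linear algebra, $y$ exists provided $\delta\cdot x=0$ for every invariant $x$. By Theorem 3.4 this holds when $x$ counts the transitions of a cycle, that is, of a run from a marking to itself.

Let $x$ be a non-zero, non-negative invariant with support $S$. Every output place of a transition in $S$ is an input place of a transition in $S$. Start at $B_m$, for a cluster $m$ that meets $S$, and fire only transitions of $S$. Clusters disjoint from $S$ are disabled at the start and receive no tokens, so they remain disabled. By liveness some cluster is always enabled, so the run can be continued for ever.

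Some marking repeats along this run, which gives a non-empty cycle within $S$. Subtracting a suitable multiple of its count vector from $x$ leaves a non-negative invariant of smaller support. By induction, $\delta\cdot x=0$.

Finally, liveness and Theorem 2.4 give a cycle that contains every transition. Adding a large multiple of its count vector makes any invariant non-negative. ∎

**Theorem 3.6.** *Given $N$, $\mathcal K$, $\omega$ and a marking $M$, the distance $d(M)$ and all increments can be computed in polynomial time.*

*Proof.* Consider the linear program that maximises $y_0+y\cdot M$ subject to
$$y_0+y\cdot B_k\le0\quad(k\in\mathcal K),\qquad y\cdot\Delta(t)\ge-\omega(t)\quad(t\in T).$$
Summing along an optimal run from $M$ shows that every feasible solution has value at most $d(M)$. The coefficients from Lemma 3.5 are feasible and attain this value. So $d(M)$ is the optimum of a linear program of polynomial size. The increments are obtained by evaluating $d$ at $B_{[t]}$ and $B_{[t]}t$. ∎

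## 4 Strong Bisimilarity in Polynomial Time

In this section we fix two disjoint Λ-nets $N_1$ and $N_2$. Markings, transitions and clusters may belong to either net, and $\sim$ is strong bisimilarity on the union of their graphs of markings. We refine the labelling until equally labelled moves from bisimilar markings always lead to bisimilar markings.

### 4.1 Colourings and Targets

**Definition 4.1.** A *colouring* $\kappa$ assigns a colour to each transition, so that transitions of equal colour have equal labels. It is *faithful* if, whenever $M$ enables $t$ and $M'$ enables $t'$,
$$M\sim M',\quad\lambda(t)=\lambda(t'),\quad Mt\sim M't'\qquad\text{imply}\qquad\kappa(t)=\kappa(t').$$
The *ready set* $R(M)$ is the set of colours enabled at $M$. ◁

The labelling $\lambda$ is itself a faithful colouring. Let $\kappa$ be any faithful colouring. Then $\sim$ is also a bisimulation with respect to colours, so bisimilar markings have equal ready sets. Distinct clusters enabled at the same marking have disjoint sets of colours.

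**Definition 4.2.** A *target* is a non-empty set $Q$ of blocking markings that is closed under $\sim$ and whose clusters have a colour in common. For a set $L$ of colours, $d_{Q,L}(M)$ is the least number of transitions with colour in $L$ on a run from $M$ into $Q$. We write $d_Q(M)$ for the least length of such a run. ◁

Suppose that a target contains markings of only one net. It is reachable from every marking of that net and from none of the other. So no marking of $N_1$ is bisimilar to a marking of $N_2$. Our algorithm stops as soon as it meets such a target, and we assume below that each target used meets both nets.

Within each net the clusters of a target form an exclusive set, because they share a colour. Hence Section 3 applies to $d_{Q,L}$ and $d_Q$. We say that $\kappa$ *determines* a distance if transitions of equal colour, in either net, have equal increments.

**Lemma 4.3.** *Let $d$ be $d_{Q,L}$ or $d_Q$ for a target $Q$, and let $\delta$ be its increment. Then $d$ is constant on $\sim$-classes, and $t\mapsto(\kappa(t),\delta(t))$ is a faithful colouring.*

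*Proof.* A run from $M$ into $Q$ can be matched, colour by colour, from any $M'\sim M$. The matching run ends in $Q$ because $Q$ is closed under $\sim$. This proves the first claim. If $M\sim M'$ and $Mt\sim M't'$, then $\delta(t)=d(Mt)-d(M)=d(M't')-d(M')=\delta(t')$. ∎

A strong bisimulation need not preserve the number of enabled clusters, so blocking markings may be bisimilar to other markings. We find targets by minimising ready sets.

**Lemma 4.4.** *Let $c$ be a colour and $S$ a non-empty set of markings closed under $\sim$. Suppose that every $X\in S$ enables a cluster $m$ with $c\in\kappa(m)$ and $B_m\in S$. If $H$ is minimal under inclusion among the ready sets of members of $S$, then $\{X\in S\mid R(X)=H\}$ is a target.*

*Proof.* The set is non-empty and closed under $\sim$. Let $X$ belong to it, and let $m$ be as in the hypothesis. Then $R(B_m)=\kappa(m)\subseteq H$, so $\kappa(m)=H$ by minimality. Any other cluster enabled at $X$ would contribute a colour outside $\kappa(m)$. Hence $X=B_m$. ∎

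Both $H$ and the target can be found by inspecting only the blocking markings in $S$.

Apply Lemma 4.4 with $S$ the set of all markings that enable $c$. We call the minimal ready sets obtained in this way, for all colours $c$, the *basic sets*. Each basic set $K$ has the target $Q_K=\{X\mid R(X)=K\}$. There are at most as many basic sets as clusters, and every ready set is a union of basic sets.

We abbreviate $d_{Q_K}$ to $d_K$ and $d_{Q_K,L}$ to $d_{K,L}$. Let $\Phi(M)$ be the vector of all values $d_K(M)$ and $d_{K,L}(M)$, for basic sets $K$ and $L$. The colouring is *stable* if it determines every coordinate of $\Phi$.

For example, let $N_1$ repeat $(a\parallel b).z$ and let $N_2$ repeat $(a.b+b.a).z$. For $\kappa=\lambda$ the basic sets are $\{a\}$, $\{b\}$ and $\{z\}$. In both nets $d_{\{a\},\{b\}}$ is initially $1$, and its increments for $a$, $b$ and $z$ are $+1$, $-1$ and $0$.

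### 4.2 From Distances to Ready Sets

For a stable colouring, the colour of a move determines how $\Phi$ changes. We now show that either $\Phi$ also determines the ready set, or the colouring can be refined further.

**Lemma 4.5.** *Let $Q$ be a target whose members all have ready set $H$, and suppose that $\kappa$ determines $d_Q$. Then every marking $X\notin Q$ enables a transition that decreases $d_Q$ and has its colour outside $H$. In particular, $R(X)\subseteq H$ implies $X\in Q$.*

*Proof.* The first transition of a shortest run from $X$ into $Q$ has increment $-1$. Every colour in $H$ is enabled at a marking where $d_Q=0$, so its increment is non-negative. ∎

Call a basic set $L$ *due* at $X$ if $d_{K,L}(X)>0$ for every basic set $K\ne L$. This depends only on $\Phi(X)$. A transition with colour outside $L$ cannot decrease $d_{K,L}$, so if $L$ is due before it, then $L$ is due after it.

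**Lemma 4.6.** *Let $\kappa$ be stable and $L$ basic. If $L\subseteq R(X)$, then $L$ is due at $X$.*

*Proof.* Let $K\ne L$ be basic and let $Y\in Q_L$. Since $Y\notin Q_K$, a run from $Y$ that realises $d_{K,L}(Y)$ is non-empty. Its first transition has a colour $a\in L$ and decreases $d_{K,L}$ by one. By stability, the $a$-coloured transitions enabled at $X$ do the same. Hence $d_{K,L}(X)\ge1$. ∎

The converse may fail. Call $X$ *anomalous* if some basic set is due at $X$ but is not contained in $R(X)$. For a basic set $L$, a colour $a\in L$ and a colour $c$, let $S_{L,a,c}$ consist of the markings $X$ such that

1. $L$ is due at $X$,
2. $a\notin R(X)$, and
3. $X$ enables a $c$-coloured transition $t$ with $a\in R(Xt)$.

**Lemma 4.7 (Progress).** *Let $\kappa$ be stable.*

*(i) If there is an anomalous marking, then some set $S_{L,a,c}$ is non-empty.*

*(ii) Each non-empty $S_{L,a,c}$ satisfies the hypotheses of Lemma 4.4 for the colour $c$.*

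*(iii) If $Q$ is a target obtained from $S_{L,a,c}$ by that lemma, then $\kappa$ does not determine $d_Q$.*

*Proof.* (i) Let $L$ be due at $X$ and let $a\in L\setminus R(X)$. By Lemma 4.5 there is a run from $X$ into $Q_L$ with all its colours outside $L$. The set $L$ remains due along this run, and $a$ is enabled at its end. Let $c$ be the colour of the transition that first enables $a$. The marking before that transition is in $S_{L,a,c}$.

(ii) The set $S=S_{L,a,c}$ is closed under $\sim$, by Lemma 4.3 and faithfulness. Let $X\in S$ with witness $t$, and put $m=[t]$. We must show that $B_m\in S$.

Suppose that $X$ enables a cluster $n\ne m$. Since $a\notin\kappa(n)$, we have $B_n\notin Q_L$. By Lemma 4.5 and additivity, some $u\in n$ has its colour outside $L$ and decreases $d_L$ wherever it is fired. We claim that $Xu\in S$, with the same witness $t$.

Condition 1 holds because $\kappa(u)\notin L$. Let $k$ be the cluster enabled at $Xt$ that has the colour $a$. It is not enabled at $X$, so it differs from $m$ and $n$. It is therefore still enabled at $Xtu=Xut$, which gives condition 3.

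For condition 2, suppose that $Xu$ enables a cluster with the colour $a$. This cluster is not $m$, so it is enabled at $Xut$. Since there is no auto-concurrency, it equals $k$. Take an input place of $k$ that is empty at $X$. Both $t$ and $u$ mark this place and neither consumes from it, so it has two tokens at $Xut$. This contradicts safety, and the claim follows.

Since $d_L(Xu)<d_L(X)$, this step can be repeated only finitely often. It ends at a member of $S$ that enables only $m$, which is $B_m$.

(iii) Let $H$ be the ready set of the members of $Q$. Choose a basic set $K\subseteq H$ and a marking $Y\in Q_K$. Since $a\notin H$, we have $K\ne L$. If $\kappa$ determined $d_Q$, Lemma 4.5 would give $Y\in Q$, and $L$ would be due at $Y$. But $d_{K,L}(Y)=0$. ∎

### 4.3 The Decision Procedure

**Theorem 4.8 (Linear characterisation of bisimilarity).** *There is a polynomial-time algorithm that, given Λ-nets $N_1$ and $N_2$, either correctly reports that no marking of $N_1$ is bisimilar to a marking of $N_2$, or returns a faithful colouring $\kappa$ and a vector $\Phi$ of distances with the following properties.*

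*(a) $M\sim M'$ iff $\Phi(M)=\Phi(M')$.*

*(b) If $M\sim M'$, and $M$ and $M'$ enable transitions $t$ and $t'$ of the same colour, then $Mt\sim M't'$.*

*In particular, strong bisimilarity of Λ-nets is decidable in polynomial time.*

*Proof.* Start with $\kappa=\lambda$ and repeat the following round. Stop with the negative report if a target ever misses one of the nets.

1. Compute the basic sets, their targets, and the increments of $\Phi$. If $\kappa$ fails to determine some coordinate, refine $\kappa$ by its increment and start a new round.
2. Otherwise, test whether some $S_{L,a,c}$ contains a blocking marking. If so, compute a target $Q$ from it, refine $\kappa$ by the increment of $d_Q$, and start a new round.
3. Otherwise, return $\kappa$ and $\Phi$.

The colouring remains faithful by Lemma 4.3. Every refinement increases the number of colours; for step 2 this is Lemma 4.7(iii). So there are at most $|T_1|+|T_2|$ rounds. A round inspects only blocking markings and their successors, and evaluates polynomially many distances. By Theorem 3.6 it takes polynomial time.

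In step 3 the colouring is stable. By Lemma 4.7(ii) all sets $S_{L,a,c}$ are empty, so by Lemma 4.7(i) no marking is anomalous. Every ready set is a union of basic sets, so Lemma 4.6 now gives
$$R(X)=\bigcup\{L\mid L\text{ is basic and due at }X\}.$$
Thus markings with equal $\Phi$ have equal ready sets. By stability, transitions of equal colour take them to markings that again have equal $\Phi$. Equality of $\Phi$ is therefore a bisimulation. Conversely, bisimilar markings have equal $\Phi$ by Lemma 4.3. This proves (a), and (b) follows by stability.

To compare the two nets, evaluate $\Phi$ at their initial markings. ∎

By Lemma 3.5, $\Phi$ is affine on each net. So bisimilarity between markings of a Λ-net is described by polynomially many linear equations.

## 5 From Local Observations to Hereditary Bisimilarity

In this section we apply Theorem 4.8 to a labelling that records local conflicts. Put
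$$s(t)=\lambda([t])\qquad\text{and}\qquad\lambda^+(t)=(\lambda(t),s(t)).$$
A Λ-net relabelled by $\lambda^+$ is again a Λ-net. We write $\sim_{cl}$ for strong bisimilarity with respect to $\lambda^+$ and call it *cluster bisimilarity*.

### 5.1 The Collapse

**Lemma 5.1.** *In Λ-nets, step bisimilar markings are cluster bisimilar. Two Λ-nets that are equivalent in $\mathcal L^c_\mu$ or in $\mathcal L^\otimes_\mu$ are cluster bisimilar.*

*Proof.* Say that labels $a$ and $b$ are *concurrent at $M$* if they are enabled at $M$ in distinct clusters. Since there is no auto-concurrency, if $M$ enables $t$ then $s(t)$ is the set of enabled labels that are not concurrent with $\lambda(t)$ at $M$. A strong bisimulation that preserves the concurrent pairs of labels is therefore a bisimulation for $\lambda^+$. Every step bisimulation is of this kind.

For the logics, relate $M$ and $M'$ if some processes $(M,\mathit{en}(M),t)$ and $(M',\mathit{en}(M'),t')$ are logically equivalent. Both logics contain the modalities $\langle a\rangle$, so this relation is a strong bisimulation [13]. For $a\ne b$, each of the formulae
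$$\langle a\rangle\langle b\rangle_{nc}\mathrm{tt}\qquad\text{and}\qquad\langle\otimes\rangle(\langle a\rangle\mathrm{tt}\wedge\langle b\rangle\mathrm{tt})$$
says that $a$ and $b$ are concurrent; for the first this is Fact 2.3. ∎

Now let $N_1\sim_{cl}N_2$, and let $\kappa$ be the colouring that Theorem 4.8 returns for $\lambda^+$. Call two runs from the respective initial markings *twins* if they have the same sequence of colours. By Theorem 4.8(b), twins end in cluster bisimilar markings, and these have equal ready sets. So every extension of one twin can be answered by an extension of the other.

**Lemma 5.2.** *Twins have adjacent independent transitions at the same positions. The position-wise bijection between their events is an order isomorphism.*

*Proof.* Let $tu$ be a run from $M$. We claim that $t$ and $u$ are independent iff $s(t)\ne s(u)$ and $M$ enables some $w$ with $s(w)=s(u)$.

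If they are independent, take $w=u$ and use Fact 2.3 and the absence of auto-concurrency. Conversely, such a $w$ is not in $[t]$, so it is still enabled at $Mt$. Its cluster shares labels with $[u]$ and therefore equals $[u]$. By Fact 2.3, $t$ and $u$ are independent.

The colour of a transition determines its value under $s$. So the criterion depends only on $\kappa(t)$, $\kappa(u)$ and $R(M)$, which proves the first statement. Swapping such a pair in both runs produces twins again. Hence twins admit the same sequences of swaps, and their causal orders have the same linearisations. A finite partial order is the intersection of its linearisations, so the two orders agree. ∎

**Theorem 5.3 (Collapse).** *On Λ-nets,*
$$\sim_{cl}\ =\ \sim_{step}\ =\ \sim_{\mathcal L^\otimes_\mu}\ =\ \sim_{\mathcal L^c_\mu}\ =\ \sim_{\mathbb L_\mu}\ =\ \sim_{hpb}\ =\ \sim_{hhpb}.$$

*Proof.* By Lemma 5.1, each of these relations is contained in $\sim_{cl}$. It remains to show that $N_1\sim_{cl}N_2$ implies both $N_1\sim_{hhpb}N_2$ and equivalence in $\mathbb L_\mu$.

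Let $\mathcal H$ be the set of all colour-preserving matches between the two nets. It contains the empty match and is closed under restriction. Let $(C,f,D)\in\mathcal H$. A linearisation of $C$ and its image under $f$ are twins. If Adam extends one of them, Eve extends the other by any transition of the same colour. By Lemma 5.2 the result is again in $\mathcal H$. So $\mathcal H$ has the transfer property, and $N_1\sim_{hhpb}N_2$.

For $\mathbb L_\mu$, relate processes $(M,U,t)$ and $(M',U',t')$ when

- $M$ and $M'$ are reached by twins whose last transitions are $t$ and $t'$,
- $\kappa(U)=\kappa(U')$, and
- $U$ and $U'$ are both full sets of enabled transitions, or both maximal traces.

The empty twins relate the initial processes. A move $u\in U$ is answered by some $u'\in U'$ of the same colour. By Lemma 5.2, $u$ is independent of $t$ iff $u'$ is independent of $t'$.

A maximal trace at $M$ selects one transition for each value that $s$ takes on $\mathit{en}(M)$. If it is contained in $U$, selecting transitions of the same colours in $U'$ gives a maximal trace at $M'$. The moves from the other side are symmetric. So the relation is a bisimulation for all modalities of $\mathbb L_\mu$. ∎

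The collapse does not extend to $\sim_{sb}$: the two nets of the example in Section 4.1 are strongly bisimilar but not step bisimilar.

**Corollary 5.4 (Complexity).** *On Λ-nets, strong bisimilarity and the equivalence of Theorem 5.3 are P-complete.*

*Proof.* For membership, apply Theorem 4.8 to $\lambda$ and to $\lambda^+$.

Bisimilarity of two states $q_1,q_2$ of a finite transition system is P-hard [2]. Add a new initial state with a freshly labelled edge to each old state. Add edges back from all old states, with one common fresh label. Obtain $N_i$ by adding one more edge, with a further fresh label, from the new state to $q_i$. Viewed as nets with one token, $N_1$ and $N_2$ are Λ-nets without concurrency. They are equivalent, in any of our senses, iff $q_1$ and $q_2$ are bisimilar. ∎

**Corollary 5.5.** *On sound free-choice workflow nets without auto-concurrency, $\sim_{step}$, $\sim_{hpb}$ and $\sim_{hhpb}$ coincide. This equivalence and $\sim_{sb}$ are decidable on such nets in polynomial time.*

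*Proof.* In both nets add a transition from the final place to the initial place, with the same fresh label. The results are live and safe [1], so they are Λ-nets. By soundness, the final marking is the only dead marking of an original net, and the only marking that enables the new transition. Hence a strong or step bisimulation relating the original nets is also one for the new nets. Conversely, a strong or hhp bisimulation between the new nets restricts to one between the original nets. Now apply Theorem 5.3 and Corollary 5.4. ∎

### 5.2 Comparison with Arbitrary Systems

Next, only one of the two systems is a Λ-net $N$. The other is any labelled prime event structure $\mathcal E$, possibly with confusion and infinitely many states.

Apply Theorem 4.8 to two copies of $N$ labelled by $\lambda^+$. By faithfulness each transition has the same colour as its copy, so we obtain a colouring $\kappa$ of $N$. By the proof of Theorem 5.3, every colour-preserving match of $N$ with itself is hp bisimilar. We write $C+e$ for $C\cup\{e\}$.

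**Lemma 5.6 (Swapping).** *Let $(C,f,D)$ be an hp bisimilar match between $\mathcal E$ and $N$. Suppose that its extension by $e_1\mapsto g_1$ and the further extension by $e_2\mapsto g_2$ are hp bisimilar, where $e_1$ and $e_2$ are concurrent. Then its extension by $e_2\mapsto g_2$ alone is hp bisimilar.*

*Proof.* From $(C,f,D)$ let Adam play $e_2$ and then $e_1$. Let $h_2$ and $h_1$ be answers that keep the match hp bisimilar. By composition we obtain an hp bisimilar match
$$(D+g_1+g_2,\ \theta,\ D+h_1+h_2)$$
of $N$ with itself, where $\theta$ fixes $D$ and sends $g_i$ to $h_i$. The events $g_2$ and $h_2$ are enabled at $D$ and have the same label. So their transitions $t$ and $t'$ lie in the same cluster $m$. We show that $\kappa(t)=\kappa(t')$.

Take a run that avoids $m$ from the marking of $D+g_1$ to $B_m$. By Facts 2.2 and 2.3 its events are concurrent with $g_2$. Let Adam play them from $\theta$, while Eve keeps the match hp bisimilar. Her answers are concurrent with $h_2$. They therefore form a run from the marking of $D+h_1$ to a marking $Y$ that enables $m$. The resulting match has the markings $B_mt$ and $Yt'$.

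If $Y$ enabled another cluster, Adam could play one more event concurrent with $h_2$. Eve could not answer, because $B_m$ enables only $m$. Hence $Y=B_m$. The markings $B_mt$ and $B_mt'$ are step bisimilar, and so cluster bisimilar by Lemma 5.1. Faithfulness gives $\kappa(t)=\kappa(t')$.

The restriction of $\theta^{-1}$ to $D+h_2$ thus preserves colours, and is hp bisimilar. Compose it with the extension of $(C,f,D)$ by $e_2\mapsto h_2$. ∎

**Theorem 5.7.** *For every labelled prime event structure $\mathcal E$ and every Λ-net $N$, we have $\mathcal E\sim_{hpb}N$ iff $\mathcal E\sim_{hhpb}N$.*

*Proof.* Assume $\mathcal E\sim_{hpb}N$. Let $\mathcal R$ consist of the matches $(C,f,D)$ for which $C$ has a linearisation such that the restriction of $f$ to every prefix, including $C$ itself, is hp bisimilar. This set contains the empty match and has the transfer property.

Any two linearisations of $C$ are connected by swaps of adjacent concurrent events. By Lemma 5.6, if one has the stated property then all do. Every subconfiguration of $C$ is a prefix of some linearisation, so $\mathcal R$ is closed under restriction. ∎

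Since hpb of finite safe nets is decidable in exponential time [17], we obtain the following.

**Corollary 5.8.** *It is decidable in exponential time whether an arbitrary finite safe net is hhp bisimilar to a given Λ-net.*

## 6 The Role of Liveness and Auto-Concurrency

In this section we drop each of these two hypotheses in turn. We write $t:X\to Y$ for a transition with preset $X$ and postset $Y$. In Propositions 6.1 and 6.2, a transition is labelled by its name without the index.

### 6.1 Nets That Are Not Live

The following example is a variation on the nets with which Fröschle separated hpb from hhpb [7].

**Proposition 6.1.** *There are safe free-choice nets without auto-concurrency that are equivalent in $\mathbb L_\mu$ but are not hp bisimilar.*

*Proof.* The net $A$ has initial marking $\{p,q\}$ and transitions
$$a_i:p\to p_i\ \ (i=1,2),\qquad b_j:q\to q_j\ \ (j=0,1,3),\qquad c_0:q_0\to\emptyset,\qquad c_1:\{p_1,q_1\}\to\emptyset.$$
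The net $A'$ has, in addition, $b_2:q\to q_2$ and $c_2:\{p_2,q_2\}\to\emptyset$.

After an initial $b_0$, $b_1$ or $b_3$, the two nets behave identically. The behaviour of $A'$ after an initial $b_2$ is isomorphic to that of $A$ after $b_1$, by exchanging the indices 1 and 2.

After an initial $a_i$, in either net, only the cluster of the $b_j$ is enabled, and it is independent of $a_i$. Each $b_j$ leads either to a dead process, or to one whose whole behaviour is a single $c$ that depends on $b_j$. Both outcomes occur, through $b_3$ and $b_0$. So all processes reached by an initial $a_i$ are equivalent.

Finally, the initial maximal traces $\{a_i,b_j\}$ are matched by replacing $b_2$ with $b_1$ where necessary. Hence $A$ and $A'$ are equivalent in $\mathbb L_\mu$.

In the hp game Adam plays $a_2$ in $A$, and Eve answers with some $a_i$. Adam then plays $b_i$ and $c_i$ in $A'$, where $c_i$ is caused by $a_i$. No $c$-labelled event of $A$ is caused by $a_2$, so Eve loses. ∎

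Thus the conjectures of [12], that $\mathcal L^\otimes_\mu$ and $\mathbb L_\mu$ characterise hpb on free-choice systems without auto-concurrency, are both false. The two nets are also Ξ-systems in the sense of [12]. They therefore contradict the theorem stated there that $\mathcal L^c_\mu$ characterises hpb on all Ξ-systems. By Theorem 5.3, all three statements hold for Λ-nets.

### 6.2 Nets with Auto-Concurrency

**Proposition 6.2.** *There are connected, live and safe free-choice nets that are hp bisimilar but not hhp bisimilar.*

*Proof.* Let $V=\{1,2,3,4\}$. For non-empty $I,J\subseteq V$, let $N(I,J)$ have initial marking $\{p,q\}$ and the following transitions, for $i\in I$, $j\in J$ and $k\in V$:
$$\begin{aligned}
a_i&:p\to\{r_i\}\cup\{p_l\mid l\in V\setminus\{i\}\}, &\qquad c_i&:r_i\to p_i,\\
b_j&:q\to\{r'_j\}\cup\{q_l\mid l\in V\setminus\{j\}\}, & d_j&:r'_j\to q_j,\\
x_k&:\{p_k,q_k\}\to y_k, & z&:\{y_1,y_2,y_3,y_4\}\to\{p,q\}.
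\end{aligned}$$
The net runs in rounds, each ending with $z$. In a round it chooses $i$ and $j$, and no $x$ occurs before both are chosen. The labelled partial order of a round is determined up to isomorphism by whether $i=j$. That is the case exactly when some $x$ lies above both $c$ and $d$.

Compare $N(\{1,3\},\{1,4\})$ with $N(\{1,2,3\},\{1,2,4\})$. Call an index *shared* if it lies in $I\cap J$. Eve answers the first choice of a round with an index that is shared iff Adam's is. She can then answer the second choice so that $i=j$ holds in both nets or in neither. For the remaining events she follows an isomorphism of the two rounds. So the nets are hp bisimilar.

Suppose that an hhp bisimulation matches $\{a_1,b_2\}$ in the second net with $\{a_i,b_j\}$ in the first. By restriction it matches $\{a_1\}$ with $\{a_i\}$. From there Adam can complete a round with equal indices, so $i$ is shared, and $i=1$. In the same way $j=1$. But then the two rounds are not isomorphic, and Adam wins by completing one of them. ∎

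The same use of equally labelled concurrent transitions gives a lower bound.

**Theorem 6.3 (Hardness).** *Let $\approx$ be any relation with ${\sim_{hhpb}}\subseteq{\approx}\subseteq{\sim_{sb}}$. Deciding $\approx$ on connected, live and safe free-choice nets is PSPACE-hard, even if no step contains three equally labelled transitions.*

*Proof.* We reduce from quantified boolean formulae in prenex conjunctive normal form. In the evaluation game of such a formula, Adam sets the existential variables and Eve the universal ones. Eve then picks a clause and Adam tests one of its literals. Adam wins if that literal is true, and he has a winning strategy iff the formula is true.

A position records only the next variable to be set, or that a clause is to be picked, or the chosen clause. The moves are called $\mathit{set}(\ell)$, $\mathit{pick}(\gamma)$ and $\mathit{test}(\ell)$. We build nets $N^0$ and $N^1$ in polynomial time.

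*Control.* Each position $g$ has two places $g^0$ and $g^1$. A move $\mu$ of Adam from $g$ to $h$ gives $\mu$-labelled transitions $g^i\to h^i$ for $i=0,1$. A test move consumes the control token and has no successor place.

At a position $g$ of Eve we use Defender's forcing [16]. Add a place $g^*$, and a place $g^\mu$ for each of her moves $\mu$. Add transitions labelled $e$ from $g^0$ to $g^*$, and from both $g^0$ and $g^1$ to each $g^\mu$. For a move $\mu$ leading to $h$, add $\mu$-labelled transitions
$$g^*\to h^0,\qquad g^\mu\to h^1,\qquad g^{\nu}\to h^0\quad(\nu\ne\mu).$$

*Data.* For each literal $\ell$ and $i=0,1$ there is a transition $x^i_\ell$ with label $x_\ell$ and preset $\{p^i_\ell,q^i_\ell\}$.

- Every $\mathit{set}(\ell)$ transition also marks $p^0_{\neg\ell}$, $p^1_{\neg\ell}$ and $p^1_\ell$. It enables a transition labelled $c_\ell$, which marks $p^0_\ell$.
- The $\mathit{test}(\ell)$ transition at $\gamma^i$ marks all $q$-places except $q^i_\ell$. It enables a transition labelled $d$, which marks $q^i_\ell$.

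A final transition $z$ waits for all the $x^i_\ell$. In $N^i$ the initial marking is one token on copy $i$ of the first position, and $z$ restores this marking. Keep only the nodes reachable from that place along arcs.

Both nets are connected, safe and free-choice. They are live, because every round can be completed and every transition occurs in some round. The only equally labelled concurrent transitions are the pairs $x^0_\ell,x^1_\ell$.

*The formula is true.* Adam plays only control transitions, and keeps the tokens of $N^0$ and $N^1$ on places $g^0$ and $g^1$. At his own positions he follows his winning strategy. At Eve's positions he moves to $g^*$, she must move to some $g^\mu$, and he plays $\mu$.

The play ends with the test of a true literal $\ell$, and $c_\ell$ has not fired. Now $N^0$ enables $x^1_\ell$, while $N^1$ enables neither $x^0_\ell$ nor $x^1_\ell$. So the nets are not strongly bisimilar.

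*The formula is false.* Eve answers control moves by looking only at the control moves of the current round. She answers a move to $g^*$ by the move to the place $g^\mu$ prescribed by her winning strategy. She answers a move to $g^\mu$ by a move to the same place. Once the two control tokens are on the same place she copies Adam, and her remaining answers are forced by the labels.

In every round, either the two tests are fired from the same place, or the tested literal $\ell$ is false. Map the control events to each other in order, and the events labelled $c_{\ell'}$, $d$ and $z$ by their labels. Map each $x^i_{\ell'}$ to itself, except that $x^0_\ell$ and $x^1_\ell$ are exchanged if the tests were fired from different places. This is an isomorphism of the two rounds, since for false $\ell$ the places $p^0_\ell$ and $p^1_\ell$ are marked by the same event.

Take these isomorphisms for all finite sequences of complete rounds that follow Eve's strategy, together with all their restrictions to configurations. We check the transfer property. An enabled event that is not a control event has no conflicts, so it already belongs to the complete rounds in question.

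If a control event is enabled, all earlier rounds are complete, and the current round contains only control events and events $c_{\ell'}$. Eve answers by her strategy, and any completion of the round that follows her strategy gives an isomorphism extending the present match. Hence $N^0\sim_{hhpb}N^1$.

So $N^0\approx N^1$ iff the formula is false. ∎

## 7 Discussion and Related Work

Our results connect three lines of work: history-preserving equivalences, algorithms for bisimilarity, and the structure theory of free-choice nets.

**History-preserving equivalences.** The undecidability of hhpb on safe nets is due to Jurdziński, Nielsen and Srba [19]. Fröschle and Hildebrandt [8] obtained decidable approximations by bounding the backtracking, and decidability for a restricted class of systems. The closest precursor of Theorem 5.3 is Fröschle's thesis [6], which proves that hpb and hhpb coincide on a subclass of the live, strictly state machine decomposable free-choice systems. We need no decomposability assumption, and our collapse reaches down to step bisimilarity.

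Vaandrager [23] showed that step sequences determine a deterministic event structure up to isomorphism. Lemma 5.2 is an argument of that kind. It becomes available for nondeterministic nets through Theorem 4.8(b). The logics, and the question whether their local observations suffice, are due to Gutierrez [12].

**Bisimilarity and distances.** Polynomial-time algorithms are known for strong bisimilarity of normed Basic Parallel Processes [14], and for hpb and hhpb on Basic Parallel Processes [9]. The idea of refining a partition of transitions by their effect on bisimulation-invariant distances is Jančar's [15]. In his setting tokens never synchronise, so a distance is a sum of contributions of single tokens. For nets with synchronisation two further steps are needed. Additivity has to be proved (Theorem 3.4), and enabledness has to be recovered from the distances (Lemmas 4.6 and 4.7).

**Free-choice nets and negotiations.** Linear algebra is a classical tool for live and bounded free-choice nets, and the realisation of invariants by cycles in Lemma 3.5 is part of that theory [4]. The blocking theorem is due to Gaujal, Haar and Mairesse [10], with a shorter proof by Wehler [24]. Esparza, Muscholl and Walukiewicz [5] use its analogue for sound deterministic negotiations to obtain polynomial-time static analyses.

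Muscholl and Walukiewicz [20] minimise such negotiations and decide their language equivalence in polynomial time. This is the closest precursor of our algorithm. There, a sequence of actions determines the execution, and both systems share a given distributed alphabet that fixes which actions are independent. Theorem 4.8 allows nondeterministic labellings. It needs neither a common distributed alphabet nor a node at which all components synchronise.

## 8 Concluding Remarks

On connected, live and safe free-choice nets without auto-concurrency, the bisimilarities and logical equivalences considered here reduce to two. One is strong bisimilarity. The other can be defined by the concurrency of enabled actions alone, yet it equals hereditary history-preserving bisimilarity. Both are decidable in time polynomial in the size of the nets. Without liveness, local observations no longer determine causality, and with auto-concurrency both the collapse and, unless P = PSPACE, the polynomial bound are lost.

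We have not treated silent actions, nor live free-choice nets that are bounded but not safe. The blocking theorem holds for the latter, but Lemmas 3.2 and 4.7 use safety, so an extension would need new arguments at those two points.
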